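# The Limits of Variable Selection using Deep Bayesian Neural Networks: A Cube-Root Minimax Rate and a Failure of the Bernstein–von Mises Phenomenon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the variable importance $\|\partial_pf\|_2^2$ of a ReLU network can be learned from $n$ noisy observations. (1) For Lipschitz networks with at least two inputs, fixed depth, $S$ nonzero parameters and at most order $M$ paths, the minimax rate is $(M^2S\log n/n)^{1/3}$ whenever $M^2S\le n^{1-\delta}$. A plain posterior attains this rate, so de-biasing cannot improve it. The same rate is the threshold for variable selection and a lower bound on the length of honest intervals. (2) For the standard Gaussian prior with one input and one hidden layer, the critical width is $n^{1/3}$. Polynomially below it, the posterior for importance is consistent. Between $n^{1/3}$ and $\sqrt n$, it diverges to infinity at every fixed network truth, although prediction remains accurate. Thus the concentration and Bernstein–von Mises (BvM) theorems of Liu (2019) do not hold in their stated generality.

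## 1 Introduction

A common way to rank the inputs of a neural network is by the mean square of each partial derivative. This measure depends only on the fitted function and is cheap to compute. With a Bayesian neural network (BNN) it also comes with credible intervals, which can be used to select variables.

Liu [1] proposed this procedure and stated two guarantees for networks of width $o(\sqrt n)$. The first is that the posterior for importance contracts as fast as the squared prediction error. The second is a BvM theorem at scale $n^{-1/2}$. Our aim is to find the best guarantees of this kind that can be true.

**Summary of Contributions.** We answer three questions.

1. *Learning accuracy.* A squared prediction error $\epsilon$ gives an importance error of order $(M^2\epsilon)^{1/3}$, and no estimator beats the resulting rate (Theorem 1). For architectures allowed in [1, Proposition 1], uniformly consistent estimation is impossible (Proposition 1).
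2. *Uncertainty quantification.* An honest interval must be at least this long at every network of half the size, including the zero function (Theorem 2).
3. *Fixed truths.* Under the Gaussian prior, the critical width exponent with one input is $1/3$. Above it, both guarantees fail even when the truth does not vary with $n$ (Theorem 3).

The main work is the lower bound. A two-point argument loses a factor $(S\log n)^{1/3}$. To recover it, we build a random network that oscillates about $M$ times and has $n\|f\|_2^2$ of order $S\log n$, yet cannot be distinguished from zero.

**Related Work.** Horel and Giesecke [2] use the same importance measure for significance testing. Wang and Ročková [3] prove BvM theorems for deep networks, for functionals that involve no derivative. Wu and Li [4] give upper bounds for derivative estimation with norm-constrained networks, and observe that convergence of the function alone is insufficient. Minimax prediction over network classes is studied in [5]. Berner, Grohs and Voigtlaender [6] show that uniform recovery can require a sample size exponential in depth. Their hard functions have large slopes, whereas ours have slopes at most one. For variance-based importance with noiseless binary labels, Karakulev and Singh [7] find only a logarithmic gap between prediction and importance.

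Over smoothness classes, bias correction improves the rate for integrated squared derivatives [8]. We show that over network classes it does not. We know of no earlier matching bounds for this functional over such classes.

Several of our tools are known. Sawtooth networks come from Telgarsky [9]. Piece counts in terms of nonzero weights, their dependence on the parity of the depth, and their use in inverse inequalities appear in Gribonval et al. [10]. That two layers can place quadratically many breakpoints is shown in [11]. We use Ingster's second-moment method [12] with rank-one alternatives as in [13], near-orthogonality of ridge functions as in ridgelet theory [14], and Low's reduction from intervals to tests [15]. The proof of Theorem 3 uses prior-mass comparisons as in [16], and switches off superfluous units as in [17].

## 2 Background

**Nonparametric Regression.** We observe $y_i=f_0(x_i)+e_i$ for $i\le n$. The $x_i$ are uniform on $[0,1]^P$, the $e_i$ are $N(0,1)$, and all are independent. We write $\mathbb P_f$ and $E_f$ for the law of the sample and its expectation, $\Pi_n$ for the posterior, and $\|\cdot\|_n$ for the empirical $L^2$ norm.

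**Model Space.** With $\sigma(u)=\max(u,0)$, a network of depth $L$ and width $K$ is
$$f(x)=b_0+\beta^\top\sigma\big(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L\big).$$
The class $\mathcal F=\mathcal F(L,K,S)$ consists of such networks with at most $S$ nonzero parameters, all in $[-1,1]$, for which $|f|\le1$ and $|\partial_pf|\le1$ almost everywhere for every $p$. This is a subclass of the model of [1], with the usual hidden biases written out. The derivative bound only strengthens our lower bounds.

We write $\mathcal F_{1/2}$ for the members of $\mathcal F(L,\lfloor K/2\rfloor,\lfloor S/2\rfloor)$ whose values and partial derivatives are bounded by $1/2$.

**Measure of Variable Importance.** As in [1], let
$$\Psi_p(f)=\|\partial_pf\|_2^2,\qquad \psi_p(f)=\|\partial_pf\|_n^2 .$$

**Path Count.** Let $D=S/(LK)$ be the number of parameters per hidden unit, and put
$$M=K^{\lceil L/2\rceil}D^{\lfloor L/2\rfloor},\qquad r_n=\Big(\frac{M^2S\log n}{n}\Big)^{1/3}.$$
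Up to a factor exponential in $L$, the number $M$ is the largest possible number of paths through the hidden layers.

## 3 Limits on Learning Variable Importance

Throughout this section we fix $\delta\in(0,1)$ and make the following assumption. Positive constants $c,C,n_0$ depend only on $P$ and $\delta$, and may change from line to line.

**Assumption 1 (Model Size).** *We have $P\ge2$ and $144\le K\le n$. The sparsity $S$ lies between $LK$ and the total number of parameters.*

### 3.1 Rate of Posterior Concentration

**Theorem 1 (Minimax Rate for $\Psi_p$).**

*(a) For all $f,f_0\in\mathcal F$,*
$$|\Psi_p(f)-\Psi_p(f_0)|\le C^L\big(M^2\|f-f_0\|_2^2\big)^{1/3}.$$

*(b) There is a prior on $\mathcal F$ such that, for every $f_0\in\mathcal F$,*
$$E_{f_0}\Pi_n\Big(\|f-f_0\|_2^2>\frac{CSL\log n}{n}\ \text{ or }\ \max_p|\psi_p(f)-\Psi_p(f_0)|>C^Lr_n\Big)\le\frac C{\sqrt n}.$$

*(c) If $M^2S\le n^{1-\delta}$ and $n\ge n_0$, then*
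$$c^Lr_n\le\inf_{\hat\Psi}\sup_{f_0\in\mathcal F}E_{f_0}|\hat\Psi-\Psi_p(f_0)|\le C^Lr_n .$$

The upper bounds are proved in Appendix A and the lower bound in Appendix B. For fixed depth they match up to constants, including the logarithm:

| Architecture | Minimax rate for $\Psi_p$ |
|---|---|
| One hidden layer | $(K^3\log n/n)^{1/3}$ |
| Sparse, $S\asymp K$ | $(K^{2\lceil L/2\rceil+1}\log n/n)^{1/3}$ |
| Fully connected, $L\ge2$ | $(K^{2L+2}\log n/n)^{1/3}$ |

Even for a fixed architecture, where the squared prediction error is $O(\log n/n)$, importance can only be learned at rate $(\log n/n)^{1/3}$.

**The Curse of Depth.** Prediction is governed by the number of parameters, while importance is also governed by the number of paths. With enough paths, no estimator beats the constant guess $1/2$.

**Proposition 1 (No Consistent Estimator).** *There is $c>0$ such that the minimax risk in Theorem 1(c) tends to $1/2$ whenever $c^LM/\sqrt n\to\infty$. This holds in particular when*
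$$K=N,\qquad L=2\lceil\log N\rceil,\qquad S=LN,\qquad \log N\ge\sqrt{\log n}.$$

The proof is in Appendix B.1. These architectures satisfy the conditions of [1, Proposition 1]. For $N\le\sqrt n$, Theorem 1(b) gives them squared prediction error $O(n^{-1/2}\log^3n)$.

### 3.2 Uncertainty Quantification

A minimax bound might reflect only a few exceptional truths. The next result places the difficulty at every point of $\mathcal F_{1/2}$.

**Theorem 2 (Undetectable Importance).** *Let $M^2S\le n^{1-\delta}$ and $n\ge n_0$. For every $f_*\in\mathcal F_{1/2}$ and every $p$, there is a distribution $\nu$ on*
$$\{f\in\mathcal F:\Psi_p(f)\ge\Psi_p(f_*)+c^Lr_n\}$$
*such that $\mathrm{TV}\big(\mathbb P_{f_*},\int\mathbb P_f\,d\nu(f)\big)\le Cn^{-\delta/48}$.*

*Consequently, if an interval $I$ covers $\Psi_p(f_0)$ with probability at least $1-\alpha$ for all $f_0\in\mathcal F$, then*
$$\mathbb P_{f_*}\big(|I|\ge c^Lr_n\big)\ge1-2\alpha-Cn^{-\delta/48}.$$

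The proof is in Appendix B. At fixed depth, therefore, credible intervals of length $O(n^{-1/2})$ cannot have uniform 95% coverage, whatever the prior or centering.

**The Threshold for Variable Selection.** Take $f_*=0$. A rule that selects $x_p$ with probability at most $\alpha$ under $f_0=0$ has power at most $\alpha+o(1)$ against some network with $\Psi_p\ge c^Lr_n$. Conversely, threshold the posterior medians from Theorem 1(b) at $C^Lr_n$. With probability $1-O(n^{-1/2})$, this selects no irrelevant variable and every variable of importance above $2C^Lr_n$.

## 4 Analysis of the Gaussian Prior

The preceding lower bounds concern uniform guarantees. We now fix the truth and use the i.i.d. Gaussian prior, as in Proposition 1 and the experiments of [1]. Let $P=L=1$ and
$$f(x)=b_0+\sum_{k=1}^K\beta_k\sigma(w_kx+b_k),$$
with all parameters independent $N(0,1)$. Here constants may also depend on $f_0$.

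**Theorem 3 (Critical Width).** *Let $f_0$ be a fixed continuous piecewise affine function with $k_0\ge0$ kinks. The following limits hold in $\mathbb P_{f_0}$-probability.*

*(a) If $k_0<K\le n^{1/3-\delta}$, then*
$$\Pi_n\big(|\psi_1(f)-\Psi_1(f_0)|\le Cn^{-1/3}\log^2n\big)\to1.$$

*(b) If $K/n^{1/3}\to\infty$ and $K\le\sqrt n$, then*
$$\Pi_n\Big(\|f-f_0\|_n^2\le\frac{CK\log n}{n}\ \text{ and }\ \psi_1(f)\ge c\,(K^3/n)^{1/4}\Big)\to1 .$$
*Moreover, $\Pi_n(|\psi_1(f)-\eta|\le n^{-1/6})\to0$ for every centering $\eta$ that is a function of the data and the hidden-layer parameters.*

The proof is in Appendix C. For example, take $f_0=0$ and $K=\lceil n^{2/5}\rceil$, which satisfies the width condition of [1]. The squared prediction error is $O(n^{-3/5}\log n)$. Yet the posterior importance of the irrelevant input grows at least like $n^{1/20}$, and no such centering gives a limit at scale $n^{-1/2}$. So the conclusions of Theorems 1 and 2 of [1] both fail for this prior.

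## 5 Discussion and Future Directions

Good prediction does control gradient importance, but only through a cube root and at a cost set by the number of paths. Faster uniform guarantees require assumptions beyond architecture and bounded slope, such as smoothness of the truth.

Some questions remain. For growing depth, our bounds differ by a factor exponential in $L$. We do not give the exact rate between the regimes of Theorem 1(c) and Proposition 1, or the minimax rate for $P=1$. The critical width of the Gaussian prior with several inputs or layers is also left open.

## Appendix A. Proof of the Upper Bounds in Theorem 1

**Part (a).** Restrict $f\in\mathcal F$ to a line. If the units feeding a given unit have $t$ breakpoints in total, that unit has at most $2t+1$. Hence $f$ has at most $\sum_{k=1}^L2^{k-1}\pi_k$ breakpoints, where $\pi_k$ counts paths of $k$ hidden units that follow nonzero weights and end in layer $L$.

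Such a path is determined by $a=\lfloor k/2\rfloor$ alternate edges, together with one more unit if $k$ is odd. Let $S_1,\dots,S_a$ be the numbers of nonzero weights in the layers of those edges. Since $t\le e^t$,
$$\prod_iS_i\le(S/L)^a\exp\Big(\frac LS\sum_iS_i\Big)\le e^L(KD)^a .$$
Thus $\pi_k\le e^LM$, and $f$ has at most $6^LM$ affine pieces on the line.

Let $g=f-f_0$. On a line in direction $p$, it has at most $N=2\cdot6^LM$ pieces. On a piece of length $\ell$ and slope $s$, we have $|s|\le2$ and
$$\int g^2\ge s^2\ell^3/12\ge|s\ell|^3/24.$$
Hölder's inequality over the pieces and Jensen's inequality over the lines give $\|\partial_pg\|_1\le(24N^2\|g\|_2^2)^{1/3}$. Finally, $|\Psi_p(f)-\Psi_p(f_0)|\le2\|\partial_pg\|_1$.

**Part (b).** By induction over layers, changing each parameter by at most $t$ within $[-1,1]$ changes $f$ by at most $t(L+1)(K+P+1)^{L+1}$. Choosing a support and discretizing its entries therefore gives a $1/n$-net $\mathcal N\subset\mathcal F$ in supremum norm with $\log|\mathcal N|\le CSL\log n$. Take the uniform prior on $\mathcal N$.

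Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le\tfrac12\sqrt n\,\|f-f'\|_2. \tag{1}$$
At a cost of $n^{-1/2}$, we may thus compute expectations under a net point $\bar f$ within $1/n$ of $f_0$. Since $\Pi_n(\{f\})\le\min(1,d\mathbb P_f/d\mathbb P_{\bar f})\le(d\mathbb P_f/d\mathbb P_{\bar f})^{1/2}$ and $|f-\bar f|\le2$,
$$E_{\bar f}\Pi_n(\{f\})\le\Big(\int e^{-(f-\bar f)^2/8}\Big)^n\le e^{-n\|f-\bar f\|_2^2/16}.$$
Put $\epsilon=16\log(nP|\mathcal N|)/n$. Summing over $\mathcal N$ shows that $\{\|f-\bar f\|_2^2>\epsilon\}$ has expected posterior mass at most $1/n$.

By Hoeffding's inequality, with probability at least $1-2/n$, all $f\in\mathcal N$ and all $p$ satisfy
$$|\psi_p(f)-\Psi_p(f)|\le\min(1,\sqrt\epsilon)\le\epsilon^{1/3}.$$
Together with (a), this proves (b). The posterior mean of $\psi_p$ then attains the upper bound in (c). ∎

## Appendix B. Proofs of the Lower Bounds

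By symmetry, take $p=1$.

### B.1 Architecture and folding

Let $J=\lfloor K/144\rfloor$. Let $A=\min(J,\lfloor D\rfloor)$ if $L\ge2$, and $A=1$ if $L=1$. Set $k_l=J$ when $L-l$ is even and $k_l=A$ otherwise. Define
$$M_0=k_1\cdots k_L,\qquad V=M_0/(AJ).$$
Assumption 1 gives $D\le(P+3)K$, and $D\le P+3$ if $L=1$. Hence $J\ge cK$ and $A\ge cD$, so
$$M_0\ge c^LM,\qquad c^LM^2S\le M_0^2AJ\le M^2S. \tag{2}$$

Call a network *admissible* if it uses only $x_1,x_2$, has no output bias, has parameters in $[-1,1]$, and has at most $8k_l$ units in layer $l$. Its width is at most $K/2$. Its number of parameters is at most
$$(64(L-1)+8L+24)AJ\le72LAJ\le S/2 .$$

The sawtooth $T_k(x)=\operatorname{dist}(kx,2\mathbb Z)$ preserves Lebesgue measure on $[0,1]$. If $u=T_{k'}(x)/k'$, then
$$\frac{T_{kk'}(x)}{kk'}=\sigma(u)+2\sum_{i=1}^{k-1}(-1)^i\sigma\Big(u-\frac i{kk'}\Big). \tag{3}$$
After duplicating units, this is one layer of at most $2k$ units with outgoing weights $\pm1$.

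**Proof of Proposition 1.** By (3), $g=T_{M_0}(x_1)/M_0$ is admissible and lies in $\mathcal F$. It has $\Psi_1(g)=1$, and (1) gives $\mathrm{TV}(\mathbb P_0,\mathbb P_g)\le\sqrt n/M_0\to0$. So the risks of any estimator at $0$ and at $g$ sum to at least $1-o(1)$. The constant estimator $1/2$ has risk at most $1/2$.

For the displayed architecture, $M=N^{L/2}$. Hence $\log(c^LM)\ge(1-o(1))\log^2N\ge(1-o(1))\log n$. ∎

### B.2 A nearly orthogonal family of ridges

From now on $M^2S\le n^{1-\delta}$ and $n$ is large. Put
$$Z=\frac{2n}{M_0^2AJ}\ge n^\delta,\qquad R=\big\lceil(6Z/\log Z)^{1/3}\big\rceil .$$
Then $R\ge Z^{1/6}$, and with (2) we obtain
$$R\ge n^{\delta/6},\qquad R^{-1}\ge c^Lr_n,\qquad n\le\tfrac12M_0^2AJR^3\log R. \tag{4}$$

Let $q=JR$ and $h=1/(96q)$. For $|w_1|,|w_2|\le h$, define the eight-unit gate
$$Q(u;w_1,w_2)=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,\sigma(u+\epsilon_1w_1+\epsilon_2w_2+\epsilon_3h).$$
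It vanishes for $|u|\ge3h$ and satisfies $|Q|\le8h$. It is odd in each of $w_1$ and $w_2$, which will let a single layer multiply two signs.

The profile $\tau(u)=Q(u;h,h)$ has slopes $1,-2,1$ on the three thirds of $[-3h,3h]$. Thus $\int\tau=0$ and $\int\tau^2=8h^3$.

Let $\omega(u)=\min(h,u,1-u)$ if $L\ge2$, and $\omega\equiv h$ if $L=1$. For $1\le j\le J$ and $1\le t\le q$, put $s_j=j/(16J)$ and $\theta_t=6ht$. Both lie in $(0,1/16]$. For $v\in[0,1]^2$, define
$$\phi_{jt}(v)=Q\big(v_1-\tfrac12-\theta_t-s_jv_2;\ h,\ \omega(v_2)\big).$$
Its partial derivatives are bounded by $9$. It vanishes outside the strip
$$B_{jt}=\{v:|v_1-\tfrac12-\theta_t-s_jv_2|<3h\},$$
which has area $6h$ and lies in $\{1/4<v_1<3/4\}$. For fixed $j$, the strips are disjoint.

**Lemma 1.** *For all real $\gamma_{jt}$, we have $\big\|\sum\gamma_{jt}\phi_{jt}\big\|_2^2\le70h^3\sum\gamma_{jt}^2$.*

*Proof.* At most $J$ terms are nonzero at any point. By Cauchy–Schwarz, the region $v_2\notin[h,1-h]$ contributes at most
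$$J(8h)^2(6h)(2h)\sum\gamma_{jt}^2\le8h^3\sum\gamma_{jt}^2.$$

On the remaining region, the sum equals $\sum_jF_j(v_1-s_jv_2)$, where
$$F_j(u)=\sum_t\gamma_{jt}\tau(u-\tfrac12-\theta_t),\qquad\|F_j\|_2^2=8h^3\sum_t\gamma_{jt}^2.$$
Let $H_j(u)=\int_{-\infty}^uF_j$. Each bump has mean zero and length $6h$, so $\|H_j\|_2\le6h\|F_j\|_2$. A change of variables gives
$$\frac d{dy}\int H_j(u-s_jy)F_k(u-s_ky)\,du=(s_k-s_j)\int F_j(u-s_jy)F_k(u-s_ky)\,du .$$
The cross terms therefore add up to
$$16J\bigg[\int\sum_{j\ne k}\frac{H_j(u-s_jy)F_k(u-s_ky)}{k-j}\,du\bigg]_{y=h}^{y=1-h}.$$

Hilbert's inequality states that $|\sum_{j\ne k}a_jb_k/(k-j)|\le\pi|a|_2|b|_2$. Apply it at each $u$, and then apply Cauchy–Schwarz in $u$. The cross terms are at most $192\pi Jh\sum\|F_j\|_2^2\le2\pi\sum\|F_j\|_2^2$. The diagonal terms are at most $\sum\|F_j\|_2^2$. Finally, $8+8(1+2\pi)<70$. ∎

### B.3 The random network

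For $i=1,2$, let $z_i=T_V(x_i)$ and $v_i=T_A(z_i)$. Let $a=\lceil Az_1\rceil$ and $b=\lceil Az_2\rceil$. For uniform $x$, the cell $(a,b)$ and the local coordinate $v$ are independent and uniform. Also, $|dv_i/dx_i|=VA$ almost everywhere.

Independently draw uniform signs $\xi_{ja},\eta_{jb}$ and uniform positions $t_{ja}\in\{1,\dots,q\}$, for $j\le J$ and $a,b\le A$. With $m=\lceil12/\delta\rceil+3$ and $\kappa=1/(18m)$, set
$$g(x)=\frac\kappa{VA}\sum_{j=1}^J\xi_{ja}\,\eta_{jb}\,\phi_{j,t_{ja}}(v).$$

**Lemma 2.** *The function $g$ is an admissible network.*

*Proof.* If $L=1$, then $v=(x_1,x_2)$, and the definition already expresses $g$ with $8J$ units.

Let $L\ge2$ and $\chi(u)=\min(1,4u,4-4u)$. We claim that
$$\xi_{ja}\eta_{jb}\phi_{j,t_{ja}}(v)=Q\big(v_1-\tfrac12-\theta_{t_{ja}}\chi(v_1)-s_jv_2;\ \xi_{ja}h\chi(v_1),\ \eta_{jb}\omega(v_2)\big).$$
Where $\chi(v_1)=1$, this follows from oddness. Elsewhere the first argument exceeds $1/8$ in absolute value, and both sides vanish.

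Both $\chi$ and $\omega$ vanish at $0$ and $1$. So each of the eight ReLU arguments on the right is continuous across cells. It has the form $U_1(z_1)+U_2(z_2)$, with value in $[-1,1]$ at the origin. Each $U_i$ is piecewise affine with slopes bounded by $2A$. Its knots in $[0,1)$, including $0$, lie in a set of $3A$ points that does not depend on $j$ or $\epsilon$.

By (3), the first $L-2$ layers supply $z_1/V$ and $z_2/V$. Layer $L-1$ consists of the $6A$ units $\sigma((z_i-\zeta)/V)$, one for each knot $\zeta$. Then $(U_1+U_2)/(4VA)$ is an affine combination of these units with coefficients in $[-1,1]$. Layer $L$ applies $\sigma$ to these $8J$ combinations, and the output weights are $\pm4\kappa$. ∎

**Lemma 3.** *On an event $\mathcal E$ of probability at least $1-C/R$,*
$$\|g\|_\infty\le\frac1{2RM_0},\qquad\max_p\|\partial_pg\|_\infty\le\frac12,\qquad\Psi_1(g)\ge\frac{\kappa^2}{24R}.$$

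*Proof.* Divide $[0,1]^2$ into squares of side $h$. For each $j$, a square meets at most two of the $q$ strips. So the probability that, for some $a$, some point lies in more than $m$ of the strips $B_{j,t_{ja}}$ is at most
$$Ah^{-2}(2J/q)^m\le Cn^2R^{2-m}\le C/R,$$
by (4). Outside this event, $|g|\le8hm\kappa/(VA)$ and $|\partial_pg|\le9m\kappa$. These give the first two bounds.

The average overlap $A^{-1}\sum_a\sum_{j\ne k}|B_{j,t_{ja}}\cap B_{k,t_{ka}}|$ has mean at most $6hJ^2/q=6hJ/R$. It is therefore at most $hJ$ with probability at least $1-6/R$. In that case, the points with $v_2\in[h,1-h]$ that lie in exactly one strip have area, averaged over $a$, at least
$$6hJ(1-2h)-hJ\ge4hJ=\frac1{24R}.$$
At almost all such points, $|\partial_1g|\ge\kappa$. ∎

### B.4 The second moment

**Lemma 4.** *If $g'$ is an independent copy of $g$ and $X=n\langle g,g'\rangle$, then $Ee^{|X|}\le1+CR^{-1/4}$.*

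*Proof.* Let $\gamma_{abjt}=\xi_{ja}\eta_{jb}1\{t_{ja}=t\}$. Then $X=\gamma^\top G\gamma'$, where $G$ is positive semidefinite and block diagonal in $(a,b)$. Each block is $n\kappa^2/(V^2A^4)$ times the Gram matrix of the $\phi_{jt}$. With $\lambda=\frac12\log R$, Lemma 1 and (4) give
$$\|G\|_{\rm op}\le\frac{70nh^3}{V^2A^4}\le\frac{n}{R^3M_0^2A^2J}\le\frac\lambda A .$$

Put $\mu_k=E\gamma^{\otimes k}$. Then
$$EX^k=\langle\mu_k,G^{\otimes k}\mu_k\rangle\le(\lambda/A)^k|\mu_k|^2=E(\lambda\gamma^\top\gamma'/A)^k .$$
Summing the exponential series gives $Ee^X\le Ee^{\lambda\gamma^\top\gamma'/A}$. Next,
$$\frac{\gamma^\top\gamma'}A=\sum_j\bar\eta_j\sum_a\xi_{ja}\xi'_{ja}1\{t_{ja}=t'_{ja}\},\qquad\bar\eta_j=\frac1A\sum_b\eta_{jb}\eta'_{jb}.$$

For $|u|\le1$ we have $\cosh(\lambda u)-1\le u^2e^\lambda$. A normalized Rademacher sum $W$ satisfies $Ee^{sW^2}\le(1-2s)^{-1/2}\le e^{2s}$ for $0\le s\le1/4$. By independence,
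$$Ee^X\le\Big[E\Big(1+\frac{\cosh(\lambda\bar\eta_1)-1}q\Big)^A\Big]^J\le\big[Ee^{A\bar\eta_1^2e^\lambda/q}\big]^J\le e^{2Je^\lambda/q}=e^{2/\sqrt R}.$$

Since $X$ is symmetric, $E\cosh X\le1+CR^{-1/2}$, and hence $EX^2\le CR^{-1/2}$. The lemma follows from $e^{|X|}\le2\cosh X-1+|X|$. ∎

### B.5 Proof of Theorem 2 and of the lower bound in Theorem 1

Let $\tilde g=\pm g$, with the sign chosen so that $\langle\partial_1f_*,\partial_1\tilde g\rangle\ge0$. Let $\nu$ be the law of $f_*+\tilde g$ conditional on $\mathcal E$. Placing the two networks side by side, Lemmas 2 and 3 show that $\nu$ is supported on $\mathcal F$. By (4),
$$\Psi_1(f_*+\tilde g)-\Psi_1(f_*)\ge\Psi_1(g)\ge\Delta:=\frac{\kappa^2}{24R}\ge c^Lr_n .$$

Now use $e^u\le1+u+u^2$ for $|u|\le1$. The $\chi^2$ divergence of $\int\mathbb P_f\,d\nu$ from $\mathbb P_{f_*}$ satisfies
$$1+\chi^2=E\Big[\Big(\int e^{\tilde g\tilde g'}\Big)^n\,\Big|\,\mathcal E,\mathcal E'\Big]\le\Pr(\mathcal E)^{-2}\,e^{n/(RM_0)^4}\,Ee^{|X|}.$$
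By (4) and $AJ\le M_0$, we have $n/(RM_0)^4\le\log R/R$. Thus $\chi^2\le CR^{-1/4}$, and the total variation distance is at most $CR^{-1/8}\le Cn^{-\delta/48}$.

Under the mixture, the interval $I$ meets $[\Psi_1(f_*)+\Delta,\infty)$ with probability at least $1-\alpha$. Under $\mathbb P_{f_*}$ it therefore does so with probability at least $1-\alpha-\mathrm{TV}$. It also contains $\Psi_1(f_*)$ with probability at least $1-\alpha$. This proves Theorem 2.

Finally, take $f_*=0$ and threshold any estimator at $\Delta/2$. The two error probabilities of this test sum to at least $1-\mathrm{TV}$. So the estimator's maximal risk is at least $\Delta(1-\mathrm{TV})/4$, which completes Theorem 1(c). ∎

## Appendix C. Proof of Theorem 3

### C.1 Preliminaries

Let $\Lambda(f)=d\mathbb P_f/d\mathbb P_{f_0}$ and $Z_n=\int\Lambda\,d\Pi$. Given the design, $\Lambda(f)$ has mean one. Markov's inequality gives the following principle.

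**(P)** If $Z_n\ge z_n$ with probability tending to one, then a set of prior mass $o(z_n)$ has vanishing posterior mass. The set may depend on the design.

In both parts we will have $z_n\ge e^{-n}$. By (P), we may restrict attention to parameters bounded by $n$. Then $|f|,|f'|\le n^3$.

Continuous piecewise affine functions with these bounds and at most $k$ kinks have a $1/n$-net in supremum norm of size $n^{C(k+1)}$. With probability tending to one, $\sum|e_i|\le n$, and for every $k\le K$ every net point satisfies
$$\sum_ie_i(f-f_0)(x_i)\le C\sqrt{(k+1)n\log n}\,\|f-f_0\|_n.$$
On this event, every such function with at most $k$ kinks satisfies
$$\log\Lambda(f)\le-\tfrac n4\|f-f_0\|_n^2+C(k+1)\log n. \tag{5}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, we may also assume that the empirical distribution function of the design is within $n^{-2/5}$ of the uniform one. Every interval of length $\ell\ge4n^{-2/5}$ then contains between $n\ell/2$ and $2n\ell$ points.

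Call unit $k$ *kinked* if $t_k=-b_k/w_k\in(0,1)$. This has prior probability $1/4$, and $f'$ then jumps by $\beta_k|w_k|$ at $t_k$. With $\varphi$ the standard normal density, the pair $(w_k,t_k)$ has density $|w|\varphi(w)\varphi(wt)\le|w|\varphi(w)$.

### C.2 Proof of part (a)

**Evidence.** Write $f_0$ as an affine function plus $k_0$ ReLU units. Require the first $k_0$ units to match these to within $1/n$ in each parameter, and all other units to be unkinked. This has probability at least $(3/4)^Kn^{-C}$.

Given their hidden parameters, the other units and $b_0$ sum to an affine function with centered Gaussian coefficients. With conditional probability at least $c$, the covariance eigenvalues lie in $[c,CK]$. Indeed, it suffices that one unit has $w,b\in[1,2]$ and that the trace is at most $CK$. The coefficients are then within $1/n$ of their target with probability at least $n^{-C}$. On the resulting set, $\|f-f_0\|_\infty\le C/n$ and $\Lambda\ge c$. Hence
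$$Z_n\ge(3/4)^Kn^{-C}. \tag{6}$$

**The number of kinks is bounded.** Put $n'=n/\log n$. Let $B_k$ be the set with parameters bounded by $n$, exactly $k$ kinked units, and $\|f-f_0\|_n^2\le C_1(k+1)/n'$. The prior probability of $k$ kinked units is at most $(3/4)^KK^k$. By (5) and (6), the posterior concentrates on $\bigcup_kB_k$ when $C_1$ is large.

To bound $\Pi(B_k)$, choose and order the kinked units, in at most $K^k$ ways. Label their kinks $t_1<\dots<t_k$, and put $t_{k+1}=1$ and $\ell_i=t_{i+1}-t_i$. Call gap $i$ *regular* if $\ell_i\ge n^{-1/3}$ and it contains no kink of $f_0$.

On a regular gap, $f-f_0$ has slope
$$s_i=f'(0+)+\sum_{j\le i}\beta_j|w_j|-f_0'(t_i+).$$
On one of the two outer quarters of the gap, $|f-f_0|\ge|s_i|\ell_i/4$. So the gap contributes at least $cs_i^2\ell_i^3$ to $\|f-f_0\|_n^2$.

Round $f'(0+)$ to a multiple $u$ of $1/n$. There are at most $Cn^4$ possible values. Writing $s_i(u)$ for $s_i$ with $f'(0+)$ replaced by $u$, we get
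$$1_{B_k}\le e^{C(k+1)}\sum_u\exp\Big(-cn'\sum_{i\text{ regular}}s_i(u)^2\ell_i^3\Big).$$

Integrate over $\beta_k,\dots,\beta_1$ in this order. Each regular gap gives a factor at most $(1+cn'w_i^2\ell_i^3)^{-1/2}$. Next integrate over the pairs $(w_i,\ell_i)$, using
$$\int_{\mathbb R}\int_0^1\Big[1\{\ell<n^{-1/3}\}+(1+cn'w^2\ell^3)^{-1/2}\Big]|w|\varphi(w)\,d\ell\,dw\le C(n')^{-1/3}.$$
At most $k_0$ gaps contain a kink of $f_0$. They can be chosen in at most $2^k$ ways, and each contributes at most $1$ in place of this integral. Therefore
$$\Pi(B_k)\le(3/4)^Kn^C\big(CK(n')^{-1/3}\big)^k\le(3/4)^Kn^{C-\delta k/2}.$$
By (P) and (6), the posterior concentrates on $\bigcup_{k\le k_1}B_k$ for a constant $k_1$.

**Conclusion.** Consider the set with at most $k_1$ kinked units, one of which has $\max(|w|,|\beta|)>C_2\sqrt{\log n}$. Its prior mass is at most $C(3/4)^KK^{k_1}n^{-C_2^2/2}$, so (P) removes it when $C_2$ is large.

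On the remaining set, $f-f_0$ has $O(1)$ pieces and slope jumps $O(\log n)$. Each piece of length $\ell\ge n^{-1/3}$ and slope $s$ satisfies $s^2\ell^3\le C/n'$. The longest piece thus has slope $o(1)$, so all slopes are $O(\log n)$. Every piece, long or short, then has $|s|\ell\le Cn^{-1/3}\log n$. It follows that
$$|\Psi_1(f)-\Psi_1(f_0)|\le Cn^{-1/3}\log^2n.$$
The bound on the design gives $|\psi_1(f)-\Psi_1(f)|\le Cn^{-2/5}\log^2n$. ∎

### C.3 Proof of part (b)

Let $d_0=(nK)^{1/4}$. Then $d_0\le n^{3/8}$ and $K/d_0=(K^3/n)^{1/4}\to\infty$. Let $\Phi$ be the matrix with rows $(1,(\sigma(w_kx_i+b_k))_{k\le K})$. Given the hidden parameters, the posterior of $\vartheta=(b_0,\beta)$ is Gaussian with covariance $\Sigma=(I+\Phi^\top\Phi)^{-1}$.

**A determinant bound.** Suppose that
$$\textstyle\sum_k(w_k^2+b_k^2)\le4K. \tag{7}$$
For an integer $i\le d_0$, interpolate each unit linearly on a grid of $i$ equal intervals. The error is confined to one interval and is at most $|w_k|/i$. So $\Phi$ is within squared Frobenius distance $8nK/i^3$ of a matrix of rank at most $i+1$.

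The decreasing eigenvalues of $\Phi^\top\Phi$ therefore satisfy $\sum_{j>i+1}\lambda_j\le8d_0^4/i^3$. Their total is at most $9d_0^4$. Hence $\lambda_j\le C(d_0/j)^4$ for $j\le d_0+1$, and the remaining eigenvalues sum to at most $Cd_0$. Summing $\log(1+\lambda_j)$ gives
$$\log\det(I+\Phi^\top\Phi)\le C_3d_0. \tag{8}$$

**Evidence and prediction.** Completing the square gives
$$\int\Lambda\,d\Pi(\vartheta)=\det(I+\Phi^\top\Phi)^{-1/2}\max_\vartheta\Lambda\,e^{-|\vartheta|^2/2}.$$
With prior probability at least $n^{-C}$, (7) holds and the hidden parameters of the first $k_0+1$ units are within $1/n$ of a fixed representation of $f_0$. The maximum is then at least $c$. Thus $Z_n\ge e^{-C_3d_0}$ for large $n$. Since $d_0=o(K)$, inequality (5) with $k=K$ proves the prediction claim.

**Divergence.** Let $d=\lceil C_3d_0\rceil$. Split $[0,1]$ into $3d$ equal intervals, grouped into consecutive triples. Let $N_i$ count the units with $|w_k|\ge1$ whose kink lies in the middle interval of triple $i$. Each unit is counted in $N_i$ with prior probability at least $c_0/d$.

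Call the hidden parameters *good* if (7) holds and at least $d/2$ indices satisfy $N_i\ge c_0K/(2d)$. If the second condition fails, then for some set of at least $d/2$ indices, the binomial variable $\sum N_i$ is below half its mean. By Chernoff's bound, this has probability at most $2^de^{-c_0K/16}$. Condition (7) fails with probability at most $e^{-cK}$. Since $d=o(K)$, (P) shows that the posterior concentrates on good hidden parameters.

Fix good hidden parameters. Let $\Delta_i$ be the difference between the averages of $f'$ over the design points in the two outer intervals of triple $i$. Each interval contains at least $n/(6d)$ points, so
$$\psi_1(f)\ge\frac1{12d}\sum_i\Delta_i^2.$$
The variable $\Delta_i$ involves only the $\beta_k$ whose kinks lie in triple $i$. Under $\vartheta\sim N(0,I)$, the $\Delta_i$ are therefore independent centered Gaussians with variances at least $N_i$. Since $\Pr(\chi^2_k\le e^{-5}k)\le e^{-2k}$, there is $c_1>0$ such that
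$$\mathcal C=\{\vartheta:\psi_1(f)\le c_1K/d\}$$
has $N(0,I)$-probability at most $e^{-d}$.

By (8), the density of $N(0,\Sigma)$ relative to $N(0,I)$ is at most $e^{d/2}$. So $N(0,\Sigma)(\mathcal C)\le e^{-d/2}$. Anderson's inequality states that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. The conditional posterior probability of $\mathcal C$ is thus at most $e^{-d/2}$, which proves the divergence.

**No centering helps.** Write $\psi_1(f)=\vartheta^\top H\vartheta$ with $H$ positive semidefinite. The bound on $N(0,\Sigma)(\mathcal C)$ gives $\operatorname{tr}(H\Sigma)\ge c_1K/(2d)$. The conditional posterior variance of $\psi_1(f)$ is therefore at least
$$2\operatorname{tr}\big((H\Sigma)^2\big)\ge\frac{2(\operatorname{tr}H\Sigma)^2}{K+1}\ge c\sqrt{K/n},$$
which is of larger order than $n^{-1/3}$.

The Carbery–Wright inequality [18] states that a nonzero polynomial $Y$ of degree at most two in a Gaussian vector satisfies $\Pr(|Y|\le\varepsilon(EY^2)^{1/2})\le C\sqrt\varepsilon$, with $C$ absolute. Apply it to $Y=\psi_1(f)-\eta$, conditionally on the data and the good hidden parameters. Since $n^{-1/6}/(EY^2)^{1/2}\to0$ uniformly, the last claim follows. ∎
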